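# Simulation Budget Allocation with Regression When the Partition Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression makes the selection of a best design much cheaper when the domain is divided into known cells with a quadratic mean on each. We ask what budget is needed when the cells are unknown. We assume that the mean on $[0,1]^d$ is a polynomial of fixed degree on each of at most $m$ convex cells, with jumps allowed. We also assume that its minimum lies in a cell of volume at least $v$, on which it is bounded by one.

For axis-parallel cells, we give a sequential procedure that selects an $\varepsilon$-optimal design with $\varepsilon^{-2}$ runs times a polynomial in $d$, $m$, $1/v$ and $\log(1/\varepsilon)$. We then classify all sets of splitting directions that contain the axes. Link two factors whenever some direction involves both, and suppose that $r$ connected groups result. For sufficiently large fixed $m$ and sufficiently small fixed $v$, the minimax budget under normal noise is $\varepsilon^{-(2+d-r)}$, up to logarithms. One oblique hyperplane, even a known one, can make the budget exponential in $d$. Budgets count simulation runs, not computing time.

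**Keywords:** simulation; budget allocation; regression; unknown partition; curse of dimensionality

## 1 Introduction

Ranking and selection procedures divide a simulation budget among competing designs so as to make the probability of correct selection (*PCS*) large. Optimal computing budget allocation [9] estimates each design separately. A regression metamodel lets a few support points speak for all the others, but one polynomial seldom fits a whole domain.

Brantley, Lee, Chen and Xu [6] therefore cut the domain into cells, fit a quadratic on each, and allocate runs between and within the cells. Later work refines these allocations [16] and extends them to subset selection [12]. In all of this work the partition is supplied in advance. Brantley et al. leave two matters open: how to obtain the partition, for which they mention adaptive regression splines [11], and how to escape the curse of dimensionality.

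Existing theory does not settle either matter for piecewise polynomial means. Under smoothness of order $\beta$ alone, the worst-case budget is $\varepsilon^{-(2+d/\beta)}$ up to logarithms [15]. Methods that refine a fixed hierarchy of cells [4,14], and recent instance-dependent bounds for Lipschitz functions [18], pay for the size of the near-optimal set. Regression trees can estimate piecewise smooth functions with small mean squared error from a static design [8,17]. That is too weak for selection, because the optimum can lie in a corner of negligible volume.

The closest methods come from exact learning. Angluin [1] and Bshouty [7] walk a counterexample toward a reference point until it is minimal, and we borrow this idea. Beimel and Kushilevitz [5] learn unions of boxes in high dimension. Those results use exact binary labels and an oracle that supplies counterexamples. We have neither. Moreover, the set on which a fitted polynomial visibly fails is not a union of boxes, and it may have infinitely many minimal points.

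This paper shows that the two questions of [6] have a common answer. For the class described in the abstract:

1. Axis-parallel cells need not be known. A budget of order $\varepsilon^{-2}$, times factors polynomial in $d$, $m$, $1/v$ and $\log(1/\varepsilon)$, is enough.
2. Each time oblique splits join two groups of factors, the minimax budget is multiplied by $1/\varepsilon$, up to logarithms. Among sets of directions containing the axes, only the axes themselves keep the exponent $2$.
3. Sequential allocation is essential. Static allocations need order $\varepsilon^{-(d+2)}$ runs even for axis-parallel cells.

The main device is a finite difference over an interval that no cell boundary crosses. It lowers the degree in all cells at once, so the walk toward the reference point suffers only a bounded number of large losses of accuracy.

Section 2 states the problem and the main result. Sections 3 and 4 construct the procedure. Section 5 gives lower bounds and comparisons, and Section 6 concludes. Proofs are in the appendices.

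## 2 Problem Setting and Main Result

Any design in $D=[0,1]^d$ may be simulated. A run at $x$ returns $f(x)+\xi$. Given the past and $x$, the noise satisfies $E e^{t\xi}\le e^{t^2\sigma^2/2}$ for all $t$, so it need not be homogeneous. For lower bounds the noises are independent $N(0,\sigma^2)$.

A procedure makes at most $T$ runs, chosen sequentially and possibly at random, and selects $\hat x$. With $f^*=\inf_D f$ and $0<\varepsilon<1$, we put
$$PCS=P\{f(\hat x)\le f^*+\varepsilon\}.$$

Fix a degree $n\ge1$; the model of [6] has $n=2$. The class $\mathcal F(n,m,v,j)$ consists of the functions $f$ for which $D$ has a partition into at most $m$ convex cells with the following properties.

**(A1)** On each cell, $f$ is a polynomial of total degree at most $n$. As in [6], no continuity between cells is imposed.

**(A2)** Some cell $B$ has volume at least $v$, satisfies $\inf_B f=f^*$, and has $|f|\le1$ on it. The other cells may be arbitrarily small.

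**(A3)** The factors can be divided into $r=d-j$ groups so that every cell is a product of convex sets, one for each group.

For $j=0$ the cells are *boxes*, that is, products of intervals. For $j=d-1$ they are arbitrary convex sets. The procedure knows neither the cells nor the groups.

Now let $\mathcal U$ be a set of nonzero vectors containing the coordinate vectors. Let $\mathcal F_{\mathcal U}(n,m,v)$ be the class satisfying (A1) and (A2) with cells cut out of $D$ by finitely many open or closed half-spaces with normals in $\pm\mathcal U$. Link two factors if some $u\in\mathcal U$ is nonzero in both, and define
$$j(\mathcal U)=d-(\text{number of connected groups of factors}).$$
Every $u\in\mathcal U$ is supported in one group, so $\mathcal F_{\mathcal U}(n,m,v)\subset\mathcal F(n,m,v,j(\mathcal U))$.

**Theorem 1** *For every such $\mathcal U$ there is $v_0>0$ with the following property. Fix $n\ge1$, $\sigma>0$, $m\ge4d^2+2d+1$ and $0<v\le v_0$. Let $T^*(\varepsilon)$ be the least budget with which some procedure attains $PCS\ge3/4$ throughout $\mathcal F_{\mathcal U}(n,m,v)$ under normal noise. Then, for all small $\varepsilon$,*
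$$c\,\varepsilon^{-2-j(\mathcal U)}\le T^*(\varepsilon)\le C\,\varepsilon^{-2-j(\mathcal U)}\,[\ln(1/\varepsilon)]^{11n+5},$$
*where $c,C>0$ do not depend on $\varepsilon$.*

Proof: Combine Theorems 4 and 5 below.

The procedure uses the constants
$$L=\Big\lceil\log_2\frac{64n^2d^2}{v\varepsilon}\Big\rceil,\quad \lambda=2^{-L},\quad \rho=\frac{v}{4d^2},\quad N=dmL,\quad q=24mn,\quad Z=m(3N)^n,$$
$$\tau_0=\frac\varepsilon4,\quad \gamma_s=\frac{\tau_s}{6N},\quad \tau_{s+1}=\frac{\gamma_s}{q(4n)^n},\quad \eta=\frac{\gamma_n}{2^{n+1}},\quad \eta'=\frac{\eta}{(d+1)^n(4n/\rho)^n}.\tag{1}$$
In particular, $\eta'\le\eta\le\varepsilon/96$.

A *reading* at $x$ is an average of runs at $x$. It is *accurate* if it is within $\eta'$ of $f(x)$. Lemmas 2 and 3 assume accurate readings, and Theorem 4 pays for them.

## 3 Estimation Within the Best Cell

Let $P$ be the polynomial that equals $f$ on $B$. Choose a point $a$, called an *anchor*, and take readings at the support points
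$$a+\frac\rho n\nu,\qquad \nu\in\{0,1,\dots\}^d,\quad |\nu|\le n.$$
Let $\hat P$ be the polynomial of degree at most $n$ that interpolates them. For $d=1$ and $n=2$ this is a three-point fit, as in [6]. The anchor is *good* if $a+[-\rho,\rho]^d$ lies in the interior of $B$.

We next reduce general cells to boxes. Choose a division of the factors into $r=d-j$ groups. For each group $I$, choose a vector $\omega_I\in(\lambda\mathbb Z)^I\cap[-1,1]^I$ with at least one entry equal to $1$. The corresponding *slice* consists of the points of $D$ of the form
$$(a_I+y_I\,\omega_I)_I,$$
with one real coordinate $y_I$ per group. In these coordinates the slice is a box $\Omega\subset\mathbb R^r$ with sides of length at most one, and the anchor is its origin. For $j=0$ the only slice is $D$ itself.

**Lemma 2** *Let $f\in\mathcal F(n,m,v,j)$. A uniformly distributed anchor is good with probability at least $v/2$. The number of slices through an anchor is at most*
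$$H=\Big(\frac{640\,n^2d^4}{v\varepsilon}\Big)^{j}.$$
*For a good anchor, $|\hat P-P|\le\eta$ on $D$, and some slice has both of these properties:*

*(a) Every cell that meets the slice meets it in a box.*

*(b) The slice has a point $y^*$ with $P(y^*)\le f^*+\varepsilon/4$ such that the trace of $B$ contains $[-\lambda,\lambda]^r$ and $y^*+[-\lambda,\lambda]^r$.*

Proof: See Appendix A.

## 4 Allocations Between Unknown Cells

We now work on one slice, with the residual $g=f-\hat P$. Write $y\preceq x$ if each $y_i$ lies between $0$ and $x_i$. Let $w^-$ be the point $w$ with each coordinate moved toward zero by $\lambda$, stopping at zero.

A *witness* is a point $w$ at which a reading of $g$ exceeds $2\eta$ in absolute value. For a good anchor, a witness lies outside $B$. We use it to *cut* every point $y$ with $w^-\preceq y$.

The procedure simulates the uncut design that $\hat P$ favors. If the prediction is confirmed, that design is good enough. If not, the procedure looks for a witness as near to the anchor as it can.

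The search is recursive. It starts at a point $x$, and we reflect coordinates so that $x\ge0$. In a call of depth $s$, there are $s$ *frozen* coordinates, each carrying an interval. The remaining coordinates are *free*. Let $G$ be the function of the free coordinates obtained by differencing $g$ between the endpoints of every frozen interval. Thus $G$ is a signed sum of $2^s$ values of $g$. The first call has $s=0$, $G=g$ and current point $y=x$.

**SEARCH (depth $s$, current point $y$).** Perform $mL$ rounds. In each round, take the following step for each free coordinate $i$ in turn. Here $h$ ranges over $2^{-1},\dots,2^{-L}$.

1. Read $G(y)$, and read $G(y-he_i)$ for each $h\le y_i$. Call $h$ *safe* if the two readings differ by at most $2\gamma_s$.
2. If $s<n$, divide each interval $[y_i-2h,y_i]$ into $q$ equal parts. For every part contained in $[0,y_i]$, make a call of depth $s+1$ from a copy of $y$, with coordinate $i$ frozen on that part.
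3. Decrease $y_i$ by the largest safe $h$, if there is one.

After the last round, read $g$ at the $2^s$ points that define $G(y)$, and report the witnesses among them.

**Lemma 3** *Suppose that $g$ is a polynomial of degree at most $n$ on each member of a partition of $\Omega$ into at most $m$ boxes. There is a set of at most $Z$ points, called landmarks and independent of $x$, with the following property. Whenever $|g(x)|\ge\tau_0$, the search from $x$ reports a witness $w$ such that*
$$w^-\preceq z\preceq x$$
*for some landmark $z$.*

Proof: See Appendix B.

The procedure never learns the landmarks. They serve only to count its failures.

**Algorithm 1 (Selection with an Unknown Partition)**

**INPUT:** $d,n,m,v,j,\sigma,\varepsilon$ and an error probability $\delta\in(0,1)$.

**INITIALIZE:** Draw $\lceil(2/v)\ln(2/\delta)\rceil$ independent uniform anchors. Discard those for which $a+[-\rho,\rho]^d\not\subset D$, and fit $\hat P$ at the others. For each remaining anchor and each slice through it, run the following loop, starting with no cuts.

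**LOOP** at most $Z+1$ times, **WHILE** an uncut point remains:

- **UPDATE:** Choose an uncut $x$ at which $\hat P$ is within $\eta$ of its infimum over the uncut points.
- **SIMULATE:** Read $g(x)$. If the reading is at most $\tau_0+\eta$ in absolute value, record $x$ as a finalist and leave the loop.
- **ALLOCATE:** Otherwise run SEARCH from $x$, and make the cuts given by all reported witnesses.

**END OF LOOP**

**OUTPUT:** The finalist with the smallest reading of $f$, or any design if there is no finalist.

**Theorem 4** *Put $A=dmL/v$. With readings of suitable size, Algorithm 1 has $PCS\ge1-\delta$ for every $f\in\mathcal F(n,m,v,j)$, and it uses at most*
$$C_n\,A^{11n+5}\Big(\frac{640\,n^2d^4}{v\varepsilon}\Big)^{j}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\ln^2\frac2\delta\tag{2}$$
*runs, where $C_n$ depends only on $n$. The same holds for every mean that is uniformly within $\varepsilon/(C_nA^{4n+1})$ of such an $f$.*

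Proof: See Appendix A.

For fixed $n$ and $j$, the bound (2) is polynomial in the dimension. The last sentence of the theorem covers means that are only approximately quadratic on their cells.

## 5 Lower Bounds and Comparison Methods

The comparisons in this section are mathematical; no numerical experiments are reported.

### 5.1 Arbitrary sequential procedures

**Theorem 5** *For each $\mathcal U$ there are $v_0,\varepsilon_0,c>0$ with the following property. If $n\ge1$, $m\ge4d^2+2d+1$, $v\le v_0$ and $\varepsilon\le\varepsilon_0$, then attaining $PCS\ge3/4$ throughout $\mathcal F_{\mathcal U}(n,m,v)$ requires*
$$T\ge c\,\sigma^2\varepsilon^{-2-j(\mathcal U)}.$$

Proof: See Appendix C.

### 5.2 One known oblique split

**Theorem 6** *Let $d\ge2$ and $\varepsilon\le1/(8d)$. Consider the means satisfying (A1) and (A2) with $n=1$, $m=2d+1$ and $v=1/2$, where $B$ is a box and every other cell is the part of a box on one side of the hyperplane $\sum_i x_i=1/2$. Attaining $PCS\ge3/4$ for all of them requires*
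$$T\ge\frac{\sigma^2}{64\varepsilon^2}\Big(\frac1{8d^2\varepsilon}\Big)^{d-1}.$$
*For fixed $d$, the order $\varepsilon^{-(d+1)}$ remains necessary when every cell must have volume at least some positive constant depending only on $d$.*

Proof: See Appendix C.

At $\varepsilon=1/(16d^2)$ this bound is exponential in $d$. Without the hyperplane, (2) is polynomial at the same parameters.

### 5.3 Static allocations

An allocation is *static* if all its design points are chosen, possibly at random, before any output is seen.

**Theorem 7** *If $\varepsilon\le1/(4d^2)$, a static allocation with $PCS\ge3/4$ throughout $\mathcal F(1,2d+1,1/2,0)$ requires*
$$T\ge\frac{\sigma^2}{16d^2\varepsilon^2}\Big\lfloor\frac1{4d^2\varepsilon}\Big\rfloor^{d}.$$

Proof: See Appendix C.

### 5.4 A known partition

When the cells are known, their shapes do not matter. Let $p=\binom{d+n}{n}$. Each cell has at most $p$ support points that express a polynomial's value anywhere in the cell with coefficients bounded by $2$. To obtain them, nearly maximize a determinant within the span of the cell's regression vectors, as in [3].

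Estimating the means at these points to within $\varepsilon/(8p)$ estimates $f$ everywhere to within $\varepsilon/4$. The budget is
$$O\big(mp\,[1+p^2\sigma^2\varepsilon^{-2}\ln(2mp/\delta)]\big).$$
The factor $\varepsilon^{-j(\mathcal U)}$ in Theorem 1 is therefore caused entirely by ignorance of the partition.

## 6 Conclusions

Under (A1) and (A2), regression keeps its $\varepsilon^{-2}$ budget, up to logarithms, and a polynomial dependence on dimension when the unknown cells are boxes. Oblique splits raise the exponent by exactly $j(\mathcal U)$. Prior knowledge of a partition is thus most valuable where its boundaries tie several factors together.

The results have limits. The powers of $d$, $m$ and $1/v$ in (2) are large and have not been optimized. Algorithm 1 minimizes a possibly nonconvex polynomial, so we make no claim about computing time. It also simulates anywhere in $D$, whereas [6] uses a prescribed list of designs. Finally, the lower bounds use jumps between cells. We do not know the exponent when the mean is continuous and all cells are large.

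## A Proof of the Budget Bound

**Proof of Lemma 2:**

*Anchors.* Put $b=v/(4d)$. Every line meets the interior of $B$ in an interval. Hence, for each $i$, the interior points $a$ for which $a+be_i$ or $a-be_i$ is not interior have volume at most $2b$. With probability at least $v-2db=v/2$, all the points $a\pm be_i$ are therefore interior. Their convex hull contains $a+[-\rho,\rho]^d$, because $\rho=b/d$.

*Number of slices.* A division into $d-j$ groups is determined by a forest with $j$ edges, so there are at most $d^{2j}$ divisions. A group of size $k$ has at most
$$k(2/\lambda+1)^{k-1}\le(5/\lambda)^{k-1}$$
directions. Since $1/\lambda\le128n^2d^2/(v\varepsilon)$, there are at most $(5d^2/\lambda)^j\le H$ slices.

*Interpolation.* For a good anchor, $e(u)=(\hat P-P)(a+\rho u/n)$ is bounded by $\eta'$ at the nodes $\nu$. Newton's formula gives
$$e(u)=\sum_{|\nu|\le n}(\Delta^\nu e)(0)\prod_i\binom{u_i}{\nu_i}.$$
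There are at most $(d+1)^n$ terms, and each difference is bounded by $2^n\eta'$. On $D$ we have $|u_i|\le n/\rho$, so each product is bounded by $(2n/\rho)^n$. By (1), $|\hat P-P|\le\eta$.

*The slice.* Use the groups in (A3). A convex set meets a line in an interval, so (a) holds for every choice of directions.

Let $x^*$ minimize $P$ on the closure of $B$, so that $P(x^*)=f^*$. Put $\theta=\varepsilon/(8n^2)$ and $\bar x=x^*+\theta(a-x^*)$. Each point of the cube
$$Q=\bar x+[-\theta\rho,\theta\rho]^d$$
equals $x^*+\theta(a'-x^*)$ for some $a'\in a+[-\rho,\rho]^d$. Thus $Q\subset B$.

Markov's inequality states that a polynomial of degree at most $n$ bounded by one on $[0,1]$ has derivative bounded by $2n^2$ there. Applied to the segment from $x^*$ to $a'$, it gives $P\le f^*+\varepsilon/4$ on $Q$.

For each group write $\bar x_I-a_I=y^*_I\tilde\omega_I$, where $|y^*_I|\le1$, $\|\tilde\omega_I\|_\infty=1$, and one entry of $\tilde\omega_I$ is $1$. Round $\tilde\omega_I$ to an admissible $\omega_I$ within distance $\lambda$. On the resulting slice, the point $y^*$ is within $\lambda$ of $\bar x$ in the maximum norm.

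Changing the slice coordinates by at most $\lambda$ moves a point by at most $\lambda$ in that norm. Since $2\lambda\le\theta\rho\le\rho$, property (b) follows. ∎

**Proof of Theorem 4:** Suppose first that some anchor is good and that all readings are accurate. Consider the slice given by Lemma 2.

*The point $y^*$ is never cut.* A witness $w$ has $|g(w)|>\eta$, so it lies outside $B$. The trace of $B$ is a box containing $[-\lambda,\lambda]^r$ and $y^*+[-\lambda,\lambda]^r$. If $w^-\preceq y^*$, this box would contain $w^-+[-\lambda,\lambda]^r$, and hence $w$. This is impossible.

*The loop produces a finalist.* If a pass does not produce one, then $|g(x)|>\tau_0$. Lemma 3 gives a witness $w$ and a landmark $z$ with $w^-\preceq z\preceq x$. The landmark was uncut before this pass, since otherwise $x$ would have been cut. It is cut afterwards. There can thus be at most $Z$ such passes.

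*The selection is correct.* The finalist $x$ from this slice satisfies
$$f(x)\le\hat P(x)+\tau_0+2\eta\le\hat P(y^*)+\tau_0+3\eta\le f^*+\varepsilon/2+4\eta.$$
Comparing the readings of the finalists loses at most $2\eta$. Hence
$$f(\hat x)\le f^*+\varepsilon/2+6\eta\le f^*+9\varepsilon/16.\tag{3}$$

*Budget.* The following counts hold for every anchor and slice, whatever the readings are. A call makes at most $N$ steps and has at most $NLq$ children. A search therefore has at most $2(NLq)^n$ calls. Each takes at most $2^n(N(L+1)+1)$ readings of $f$.

Multiplying by $Z+1$ gives at most $C_nd^{2n+1}m^{3n+2}L^{3n+2}$ readings per slice. Including all slices, anchors and fits, the number of readings is at most
$$R=C_nA^{3n+2}H\ln(2/\delta).$$
Here and below $C_n$ may increase from one occurrence to the next.

Let each reading average $1+\lfloor8\sigma^2\eta'^{-2}\ln(4R/\delta)\rfloor$ runs. By the sub-Gaussian tail bound and a union bound, all readings are within $\eta'/2$ of the simulated mean with probability at least $1-\delta/2$. Some anchor is good with probability at least $1-\delta/2$.

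From (1), $\varepsilon/\eta'\le C_nA^{4n+1}$. Also $\ln H\le C_ndL$, so $\ln(4R/\delta)\le C_nA\ln(2/\delta)$. Multiplying the number of readings by their size gives (2).

Finally, suppose that the simulated mean is within $\eta'/2$ of $f$. On the same event the readings are still accurate for $f$. Passing from $f$ to the simulated mean adds at most $\eta'$ to the error in (3), which leaves it below $\varepsilon$. ∎

## B The Search Between Cells

**Proof of Lemma 3:** For a box $C$ of the partition, let $c(C)$ be the point of its closure nearest to the origin. A *mark* for coordinate $i$ is a number
$$c_i(C)\pm2^{-l},\qquad 1\le l\le L,$$
where $C$ is any box of the partition. A *landmark* is a point $c(C)$ with at most $n$ coordinates replaced by marks for those coordinates. There are at most $m(1+2dmL)^n\le Z$ landmarks.

Fix $x$ and reflect so that $x\ge0$. The search stays in $[0,x]$. If $C$ meets $[0,x]$, then $c(C)$ is the lower corner of the intersection.

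Call a closed interval in coordinate $i$ *clean* if it contains no endpoint of the $i$th side of any box. Each such side then contains the whole interval or misses it. Suppose that all frozen intervals of a call of depth $s$ are clean. The $2^s$ points defining $G(y)$ then lie in a single box, which we call the *current box*. While the current box stays fixed, $G$ is an $s$-fold difference of one polynomial, so it has degree at most $n-s$.

A call of depth $s$ is *proper* if:

- every frozen interval is clean;
- every frozen interval, in coordinate $i$ say, lies below a mark $\mu_i\le x_i$;
- $|G(y)|\ge\tau_s$ at the start of the call.

The first call is proper. Choose a proper call of greatest depth $s$. Its readings of $G$ have error at most $2^s\eta\le\gamma_s/2$.

Consider a step of this call in coordinate $i$, with current box $C$. Write $c_i=c_i(C)$ and $b=y_i-c_i$. If $b>\lambda$, one of the step lengths satisfies
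$$h<b\le2h.\tag{4}$$

**Claim.** *This $h$ is safe.*

Suppose that it is not. Along coordinate $i$, the function $G$ agrees on $(c_i,y_i]$ with a polynomial $\pi$ of degree at most $n-s$, and
$$|\pi(y_i)-\pi(y_i-h)|>\gamma_s.\tag{5}$$
In particular, $s<n$. Define
$$t_k=y_i-2h+\frac{2hk}{q},\qquad \phi(k)=\pi(t_{k+1})-\pi(t_k).$$
Then $\phi$ is a polynomial in $k$ of degree at most $n-1$.

By (4), the open interval $(c_i,c_i+h)$ lies in $[y_i-2h,y_i]$. It contains at least $q/2-2$ of the intervals $[t_k,t_{k+1}]$. There are at most $2m$ box endpoints in coordinate $i$, and each belongs to at most two of these intervals. The number of clean ones is therefore at least
$$q/2-2-4m\ge6mn.$$
Choose $n$ of them whose indices $k_1,\dots,k_n$ are at least $6m=q/(4n)$ apart. Lagrange interpolation gives
$$|\phi(k)|\le n(4n)^{n-1}\max_l|\phi(k_l)|,\qquad 0\le k\le q.$$
The difference in (5) is the sum of $\phi(k)$ over $q/2\le k<q$. Consequently
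$$\max_l|\phi(k_l)|\ge\frac{\gamma_s}{q(4n)^n}=\tau_{s+1}.$$

Take an interval attaining this maximum. It is clean, and it lies below the mark $c_i+h<y_i\le x_i$. Step 2 of SEARCH makes a call with this interval frozen. The initial value of the new function $G$ is the corresponding $\phi(k_l)$. That call is proper and has depth $s+1$, a contradiction. This proves the claim.

It follows that every step with $b>\lambda$ either leaves the current box or at least halves $b$.

Coordinates only decrease, so a box that has been left is never entered again. The current box thus changes at most $m-1$ times. Divide the $mL$ rounds into $m$ blocks of $L$ rounds. During some block the current box is a fixed box $C$. Since $b\le1$ at the start of that block, at its end every free coordinate satisfies
$$c_i(C)\le y_i\le c_i(C)+\lambda.\tag{6}$$
The upper bound in (6) remains true until the end of the call.

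Each move changes the true value of $G$ by at most $3\gamma_s$. At the end of the call, therefore,
$$|G(y)|\ge\tau_s-3N\gamma_s=\tau_s/2.$$
One of the $2^s$ points defining $G(y)$, say $w$, has $|g(w)|\ge\tau_s/2^{s+1}\ge6\eta$. It is reported as a witness.

Let $z_i=c_i(C)$ for the free coordinates and $z_i=\mu_i$ for the frozen ones. Then $z$ is a landmark, and $0\le z\le x$. By (6) and the choice of the marks, $0\le w_i\le z_i+\lambda$ for every $i$. Hence $w^-\preceq z\preceq x$. ∎

## C Proofs of the Lower Bounds

We use a standard testing argument; compare [2].

**Lemma 8** *Let $W_1,\dots,W_M$ be disjoint sets, with $M\ge2$. Suppose that $f_\nu=f_0$ outside $W_\nu$, that $|f_\nu-f_0|\le\beta$, and that every $\varepsilon$-optimal design for $f_\nu$ lies in $W_\nu$. Then $PCS\ge3/4$ for all of $f_1,\dots,f_M$ requires $T\ge M\sigma^2/(4\beta^2)$.*

Proof: Let $T_\nu$ count the runs in $W_\nu$. The chain rule for relative entropy gives
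$$KL(P_0\|P_\nu)\le\frac{\beta^2E_0T_\nu}{2\sigma^2}.$$
By Pinsker's inequality,
$$P_\nu(\hat x\in W_\nu)\le P_0(\hat x\in W_\nu)+\frac\beta{2\sigma}\sqrt{E_0T_\nu}.$$
Averaging over $\nu$ gives $3/4\le1/2+(\beta/2\sigma)\sqrt{T/M}$, as required. ∎

The next lemma is a form of the classical connection between connected matroids and bounded regions of hyperplane arrangements [10,13]. We give a direct proof.

**Lemma 9** *Let $I$ be a connected group of factors for $\mathcal U$, and choose a leader $l\in I$. There is a closed cone $\Gamma_I\subset\mathbb R^I$ with nonempty interior, defined by at most $2|I|$ inequalities with normals in $\pm\mathcal U$, on which $\|x\|_\infty\le\kappa x_l$ for some constant $\kappa$.*

Proof: We build such a cone on a growing set $S\subset I$. Start with $S=\{l\}$ and the inequality $x_l\ge0$.

If $S\ne I$, connectedness gives $u\in\mathcal U$ whose support meets both $S$ and $I\setminus S$. Choose an interior point $x_S^\circ$ of the current cone with $u_S\cdot x_S^\circ\ne0$. Change the sign of $u$ if necessary to make this product positive. With $S'=\operatorname{supp}(u)\setminus S$, add the inequalities
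$$u\cdot x\ge0,\qquad u_ix_i\le0\quad(i\in S').$$
They imply
$$\sum_{i\in S'}|u_i||x_i|\le u_S\cdot x_S,$$
so the new coordinates are also bounded by a multiple of $x_l$.

Extending $x^\circ_S$ by small coordinates of the required signs gives an interior point. We have added $|S'|$ coordinates and at most $2|S'|$ inequalities. Repeat until $S=I$. ∎

**Proof of Theorem 5:** Write $j=j(\mathcal U)$ and $r=d-j$.

*Case 1: $j=0$.* Take $v_0=\varepsilon_0=1/2$, and divide $D$ into $M=\lfloor1/v\rfloor$ equal slabs. Let $f_0=0$, and let $f_\nu$ equal $-2\varepsilon$ on slab $\nu$ and zero elsewhere. Lemma 8 gives $T\ge\lfloor1/v\rfloor\sigma^2/(16\varepsilon^2)$. This also shows that the volume condition in (A2) cannot be dropped.

*Case 2: $j\ge1$.* Choose a leader in each group. Let $\Gamma$ be the product of the cones from Lemma 9, with a common constant $\kappa$. Put $h=2r\varepsilon$ and define
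$$\ell(x)=\frac1r\sum_{l\text{ leader}}\Big(x_l-\frac12\Big)-2\varepsilon,$$
$$O=\{x\in D:x_l\ge\tfrac12\text{ for all leaders}\},\qquad O'=\{x\in O:x_l<\tfrac12+h\text{ for all leaders}\}.$$
Let $f_0=\ell$ on $O\setminus O'$ and $f_0=0$ elsewhere. Then $f_0\ge0$, and $f_0$ is affine on each member of a partition into at most $2r+1$ boxes.

Let $c$ have all leader coordinates equal to $1/2$. Let its other $j$ coordinates range over a grid of spacing $2\kappa h$ in $[1/4,3/4]$. This gives $M\ge(4\kappa h)^{-j}$ choices, and $M\ge2$ for small $\varepsilon$. Define
$$B_c=(c+\Gamma)\cap D,\qquad f_c=\begin{cases}\ell&\text{on }B_c,\\ f_0&\text{elsewhere.}\end{cases}$$

The cell $B_c$ lies in $O$. Its volume is at least
$$v_0=\operatorname{vol}\big(\Gamma\cap[-\tfrac14,\tfrac14]^d\big)>0.$$
The minimum of $f_c$ is $\ell(c)=-2\varepsilon$, and $|f_c|\le1$ for small $\varepsilon$.

Divide the complement of $B_c$ according to the first defining inequality of $c+\Gamma$ that fails. This gives at most $2d$ convex pieces. Intersect them with the boxes of $f_0$. Together with $B_c$, there are at most $1+2d(2d+1)$ cells, so $f_c\in\mathcal F_{\mathcal U}(n,m,v)$.

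The functions $f_c$ and $f_0$ agree outside $W_c=B_c\cap O'$, and they differ by at most $h$ on it. Every $x\in W_c$ has $\|x-c\|_\infty<\kappa h$, so these sets are disjoint. Outside $W_c$ we have $f_c\ge0$, so $W_c$ contains all $\varepsilon$-optimal designs. Lemma 8 gives
$$T\ge\frac{\sigma^2}{4h^2}(4\kappa h)^{-j},$$
which is the asserted bound. ∎

**Proof of Theorem 6:** Put $k=\lfloor1/(4d\varepsilon)\rfloor\ge2$ and $h=1/(2k)$, so that $2\varepsilon\le h/d\le4\varepsilon$. Let
$$\ell(x)=\frac1d\Big(\sum_ix_i-\frac12\Big),\qquad f_0=\max(\ell,0).$$
For each vector $\nu$ of nonnegative integers with sum $k-1$, put $c=h\nu$ and $B_\nu=\prod_i[c_i,1]$. Let $f_\nu=\ell$ on $B_\nu$ and $f_\nu=f_0$ elsewhere.

The volume of $B_\nu$ is at least $1-\sum_ic_i\ge1/2$. Its complement consists of the $d$ boxes
$$S_i=\{x\in D:x_l\ge c_l\text{ for }l<i,\ x_i<c_i\},$$
each of which is cut into at most two cells by $\ell=0$. The minimum of $f_\nu$ is $\ell(c)=-h/d$. Thus $f_\nu$ belongs to the stated class.

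Take $W_\nu=B_\nu\cap\{\ell<0\}$. It contains all $\varepsilon$-optimal designs for $f_\nu$. A point in two different boxes $B_\nu$ has coordinate sum at least $hk=1/2$, so the sets $W_\nu$ are disjoint. Their number is at least two, and it equals
$$\binom{k+d-2}{d-1}\ge(k/d)^{d-1}\ge(8d^2\varepsilon)^{-(d-1)}.$$
Lemma 8 with $\beta=4\varepsilon$ proves the first assertion.

For the second, keep only the $\nu$ with all $c_i\ge1/(4d)$. For fixed $d$, there are still of order $k^{d-1}$ of them. The cell $S_i\cap\{\ell<0\}$ then contains
$$\{x\in D:x_i<c_i/2,\ \ c_l\le x_l\le c_l+1/(8d^2)\text{ for }l\ne i\}.$$
The cell $S_i\cap\{\ell\ge0\}$ contains
$$\{x\in D:x_i<c_i,\ \ x_l\ge1/2\text{ for }l\ne i\}.$$
Both volumes are bounded below in terms of $d$ alone. ∎

**Proof of Theorem 7:** Put $h=2d\varepsilon$ and $k=\lfloor1/(4d^2\varepsilon)\rfloor$. The cubes $Q_c=c+[0,h)^d$, for $c\in h\{0,\dots,k-1\}^d$, are disjoint. Under a static allocation, one of them receives at most $T/k^d$ runs in expectation, whatever the mean is. Fix this $c$.

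Let
$$f^-(x)=\frac1d\Big(\sum_i(x_i-c_i)-h\Big)\quad\text{on }B_c=\prod_i[c_i,1],$$
and let $f^-=0$ elsewhere. Let $f^+=2\varepsilon$ on $Q_c$ and $f^+=f^-$ elsewhere. Each function is affine on the members of a partition into at most $2d+1$ boxes.

The minimum of $f^-$ is $-2\varepsilon$, attained in $B_c$. The minimum of $f^+$ is zero, attained in the cell $B_c\cap\{x_1\ge c_1+h\}$. Both cells have volume at least $1-dkh\ge1/2$, so both functions belong to the class.

A correct selection lies in $Q_c$ under $f^-$ and outside it under $f^+$. The two laws of the data must therefore be at total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$. Since $|f^+-f^-|\le2h$ on $Q_c$, that entropy is at most $2h^2T/(\sigma^2k^d)$. Hence $T\ge\sigma^2k^d/(4h^2)$, as claimed. ∎
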